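\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbf P}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Which Choice Rules Let Market Share Indicate Quality?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A better product is expected to sell more. We examine this expectation in a fixed-price market of three or more products. Each customer buys one product, by a positive, anonymous and monotone choice rule applied to the products' scores. A rating computes each score monotonically from the product's own reviews, possibly with noise unrelated to quality. We determine exactly the choice rules under which market share indicates quality whatever the rating. At finite times, they are the Luce (logit) rules. In the long run, for stationary finite-memory ratings, they are the rules that choose each product with probability proportional to a symmetric function of its rivals' scores. Every rule outside this second class, probit included, admits a noisy monotone rating under which, for every vector of qualities, long-run market shares are almost surely in the reverse order of quality.
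\end{abstract}

\section{Introduction}

A shopper who knows nothing about the products on a shelf will often take the best seller. She reasons that good products earn good reviews, that good reviews attract buyers, and hence that sales point to quality. This paper asks what must be true of the way people choose for her conclusion to follow from her two premises. With three or more products the answer turns out to be restrictive, and it can be given exactly.

Ban and Linial \cite{BL} put the inference on a mathematical footing. They take the quality of a product to be the probability that it satisfies a customer, and allow any response to experience that is monotone. In a market with no prior differentiation, and with customers who do not shun popularity, they show that the larger of two market shares is more likely to belong to the better product. Their customers decide on each product separately. When a product's demand may react to its rivals, their proof covers two products, and they ask for forms of competition under which the conclusion holds for any number.

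We study that question for the standard form of competition, in which a customer picks one product out of several. Our model keeps their notions of quality, monotonicity and anonymity. It differs from theirs in having unit demand and public reviews.

It has long been known that an inferior product can win by luck, as in Smallwood and Conlisk \cite{SC} or the cascades of Bikhchandani et al.\ \cite{BHW}. As \cite{BL} stress, this does not invalidate the inference. The failures found here are of another kind: the inferior product is \emph{more likely} to win, and in our second theorem it wins with probability one.

\subsection{Inference at a Fixed Time}

We split customer behavior into a \emph{rating}, which turns a product's reviews into a score, and a \emph{choice rule}, which turns scores into purchase probabilities. Better reviews never give a lower score. A higher score helps its product and never helps a rival, every product has some chance of being bought, and labels play no role.

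Theorem \ref{finite} states that, with at least three products, market share indicates quality at all times and for all monotone ratings if and only if the choice rule is that of Luce \cite{Luce}. Thus logit demand is characterized by a property of the information carried by sales. Combined with a theorem of Yellott \cite{Yellott}, this singles out Gumbel noise among random utility models with i.i.d.\ additive noise of continuous distribution and full support.

Sufficiency is the easy half. It uses the exponential embedding familiar from urn schemes \cite{AK}, and it is close to work on bandits by Nie et al.\ \cite{Nie} and Shin et al.\ \cite{Shin}, who use independence of irrelevant options as a sufficient condition for an arm's pulls to increase with its rewards. Our contribution is necessity: any departure from Luce's rule, however small, can be amplified until the inference is wrong.

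\subsection{Inference in the Long Run}

One may hope that such errors fade with time. Van Hentenryck et al.\ \cite{VH}, for example, prove that a trial-offer market ranked by quality converges to a monopoly of the best product.

Theorem \ref{longrun} settles the matter for stationary ratings with finite memory. Call a rule \emph{balanced} if it chooses each product with probability proportional to a symmetric function of the other products' scores. For balanced rules, long-run shares have a closed form and are ordered by quality. For every other rule there is a single monotone rating under which, for all qualities, a worse product has a strictly larger long-run share than a better one. This rating is specially constructed and uses noise independent of quality. The result applies to probit demand, and to a population of two logit segments with different sensitivities.

The closed form is a product-form argument in the tradition of Kelly \cite{Kelly}. We borrow the word ``balanced'' from Bonald and Prouti\`ere \cite{BP}, who characterize insensitive queueing networks by an analogous condition. The reversal resembles the negative mobility of certain driven diffusions \cite{ERH}, in which a push in one direction produces motion in the other.

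\subsection{Organization of this paper}

Section \ref{model} defines the market, and Section \ref{fixed} treats inference at a fixed time. Section \ref{modelplus} introduces stationary ratings, and Section \ref{long} treats the long run. Section \ref{conclusion} discusses the scope of the results.

\section{Basic Model, When Customers Choose One Product}
\label{model}

There are $m\ge3$ products, with qualities $q_1,\dots,q_m\in[0,1]$, and a set $X\subseteq\mathbb R$ of \emph{scores}. A \emph{choice rule} assigns a probability vector $p(x)$ to each $x\in X^m$. Throughout, choice rules are
\begin{itemize}
\item \emph{positive}: $p_i(x)>0$;
\item \emph{anonymous}: permuting the scores permutes the probabilities;
\item \emph{monotone}: $p_i$ is strictly increasing in $x_i$ and non-increasing in $x_j$ for $j\ne i$.
\end{itemize}
In particular $x_i>x_j$ implies $p_i(x)>p_j(x)$. The rule is a \emph{Luce rule} if $p_i(x)=w(x_i)/\sum_jw(x_j)$ for some positive function $w$.

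In each round a customer buys product $i$ with probability $p_i(x)$, where $x$ is the vector of current scores. She leaves the review $S$ with probability $q_i$, and $F$ otherwise. The \emph{history} $Z_i$ of a product is its sequence of reviews, initially empty. Its \emph{market share} $\omega_i(T)$ is its number of sales in the first $T$ rounds.

The score of product $i$ is $\sigma(Z_i,\xi_i)$. Here the \emph{rating} $\sigma$ is common to all products, and the \emph{noises} $\xi_i$ are i.i.d.\ random objects, independent of the qualities and of all other sources of randomness. A rating is \emph{monotone} if changing an $F$ to an $S$ never lowers the score. It is \emph{deterministic} if it ignores the noise. It may depend in any way on the length of the history, that is, on the product's own sales.

We say that \emph{market share indicates quality} if, for every $T$,
\begin{equation}\label{thesis}
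\E_q\sgn\bigl(\omega_1(T)-\omega_2(T)\bigr)\ge0\qquad\text{whenever }q_1\ge q_2 .
\end{equation}
This is the inference of \cite{BL}, required for all exchangeable priors on $q$. Indeed, for such a prior,
\begin{equation}\label{bayes}
\p[q_1>q_2,\ \omega_1>\omega_2]-\p[q_2>q_1,\ \omega_1>\omega_2]
=\E\bigl[\mathbf 1_{q_1>q_2}\,\E_q\sgn(\omega_1-\omega_2)\bigr].
\end{equation}

Our constructions take place at a large scale. A \emph{schedule} is a right-continuous step function $u:[0,\infty)\to X$ with finitely many jumps in bounded intervals. A product follows $u$ \emph{at scale $n$} if its score after $k$ sales is $u(k/n)$. The \emph{fluid market} for schedules $u_1,\dots,u_m$ is the piecewise linear solution of
\[
\dot z=p\bigl(u_1(z_1),\dots,u_m(z_m)\bigr),\qquad z(0)=0 .
\]

\begin{lemma}\label{fluid}
If the products follow $u_1,\dots,u_m$ at scale $n$, then $\omega(\lfloor nt\rfloor)/n\to z(t)$ in probability, uniformly on bounded intervals. This remains true if the jump locations vary with $n$ and converge, or if a bounded number of initial scores are altered.
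\end{lemma}

\begin{proof}
The linearly interpolated rescaled paths are $1$-Lipschitz, hence tight. Only finitely many scores occur in bounded time, so in any limit every coordinate increases at a rate bounded away from zero. A limit path therefore meets jumps of the schedules at only finitely many times. Between these times the law of large numbers gives it the stated velocity. This determines the path.
\end{proof}

\section{The Main Theorem When the Time Is Fixed}
\label{fixed}

Fix scores $a>b$ and a \emph{context} $c=(c_3,\dots,c_m)$ of scores for products $3,\dots,m$. Put $r:=p_1(a,b,c)/p_2(a,b,c)>1$. While products $1$ and $2$ have scores in $\{a,b\}$, we can change the clock of the fluid market so that each of them sells at rate $r$ at score $a$ and at rate $1$ at score $b$, regardless of the other's score. Let $\kappa(x_1,x_2)=\kappa(x_2,x_1)$ be the rate of product $3$ on this clock.

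The first lemma says that, unless the rule is Luce's, a third product can be affected by whether two rivals rise and fall together or in turns.

\begin{lemma}\label{saaty}
If $p$ is not a Luce rule, then $\kappa(a,a)+\kappa(b,b)\ne2\kappa(a,b)$ for some $a>b$ and some context.
\end{lemma}

\begin{proof}
Suppose that equality always holds. Fix $c_4,\dots,c_m$, omit them from the notation, and let $Q(x,y)$ be $p_3/p_1$ at $(x,x,y)$. Multiplied by $p_2(a,b,c_3)$, the equality reads
\begin{equation}\label{cons}
Q(x_1,x_3)\,p_1(x)+Q(x_2,x_3)\,p_2(x)=2p_3(x)
\end{equation}
at $x=(a,b,c_3)$. By anonymity, and trivially when $x_1=x_2$, it holds at every $x$. The case $x_2=x_3$ gives $Q(x_1,x_3)Q(x_3,x_1)=1$.

For distinct $i,j\le3$ put $t_{ij}:=Q(x_i,x_j)p_i/p_j$. Then $t_{ij}t_{ji}=1$, and by \eqref{cons} the six numbers sum to $6$. Since $t+1/t\ge2$, with equality only at $t=1$, all six equal $1$. (This is Saaty's argument for reciprocal matrices \cite{Saaty}.)

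Hence $p_3/p_1=Q(x_1,x_3)$ does not depend on $x_2$. By anonymity, no ratio $p_i/p_j$ depends on any third score, so $p_i/p_j=R(x_i,x_j)$ for one function $R$. As $m\ge3$, we have $R(x,y)R(y,z)=R(x,z)$, and $p$ is a Luce rule.
\end{proof}

A \emph{word} is a list of the scores that a product is to have after $0,1,\dots,T-1$ sales. Words are ordered entrywise. When the products follow the words $u_1,\dots,u_m$, put
\[
\Psi(u_1;u_2,\dots,u_m):=\frac1{m-1}\sum_{j=2}^m\E\sgn\bigl(\omega_1(T)-\omega_j(T)\bigr).
\]
This is symmetric in $u_2,\dots,u_m$. We show that steady improvement of a product's word can move its rank up and down arbitrarily often.

\begin{lemma}\label{oscillate}
Let $p$ not be a Luce rule. For all $M$ and $K$ there are $T$ and words $u_1^0\le\dots\le u_1^M$ and $u_2,\dots,u_m$, all with the same first $K$ entries, such that
\[
\bigl|\Psi(u_1^k;u_2,\dots,u_m)-\Psi(u_1^{k-1};u_2,\dots,u_m)\bigr|\ge\frac1{m-1}\qquad(1\le k\le M).
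\]
\end{lemma}

\begin{proof}
Take $a,b,c$ from Lemma \ref{saaty} and put $\ell:=r/(r-1)$. We build fluid schedules, beginning with their main stage. A \emph{period} consists of $r$ units of sales at score $a$ followed by one unit at score $b$. Each half takes unit time on the changed clock.
\begin{itemize}
\item Each product $j\ge3$ has score $c_j$ forever.
\item Product $2$ sells $M\ell$ units at score $b$ and then repeats periods forever.
\item In version $k$, product $1$ sells $k\ell$ units at score $a$ and $(M-k)\ell$ units at score $b$. It then goes through $N$ periods, which ends the main stage. Afterwards it has score $c_3$.
\end{itemize}
The versions increase with $k$. In version $k$, product $1$ starts its periods $k$ time units before product $2$. So during the periods their scores agree if $k$ is even, and differ if $k$ is odd.

In the main stage product $1$ sells an amount $A$ that does not depend on $k$. Up to an error bounded independently of $N$, product $3$ sells $N(\kappa(a,a)+\kappa(b,b))$ for even $k$ and $2N\kappa(a,b)$ for odd $k$. For large $N$, some number $B$ therefore strictly separates its sales in the even versions from its sales in the odd ones. After the main stage $z_1-z_3$ is constant. Let $t_1$ exceed the total sales of the main stage in every version.

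Now prefix a stage common to all versions, in which one product at a time has score $a$ and the others have score $b$. That product gains equally on all the others, so any differences $z_i-z_j$ can be produced. Arrange that at the end of this stage, at time $t_0$ on the original clock,
\[
z_1-z_3=B-A,\qquad z_j-z_1>t_1\quad(j\ne1,3).
\]
At time $t_0+t_1$ the sign of $z_1-z_3$ alternates with $k$, and $z_1<z_j$ for $j\ne1,3$.

Pass to scale $n$, with $T=\lfloor n(t_0+t_1)\rfloor$, and overwrite the first $K$ entries of each word by $b$. By Lemma \ref{fluid}, the absolute differences in the statement tend to $2/(m-1)$.
\end{proof}

The words of Lemma \ref{oscillate} differ between products. To reach the main result of this section, we must obtain them from one monotone rating.

\begin{theorem}\label{finite}
Let $m\ge3$ and let $p$ be a positive, anonymous, monotone choice rule.
\begin{enumerate}
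\item If $p$ is a Luce rule, market share indicates quality under every monotone rating.
\item Otherwise there are a deterministic monotone rating, a time $T$ and a prior under which the qualities are i.i.d., such that
\[
\p\bigl[q_1>q_2\mid\omega_1(T)>\omega_2(T)\bigr]<\p\bigl[q_2>q_1\mid\omega_1(T)>\omega_2(T)\bigr].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we draw each product's sequence of reviews in advance.

(1) Let each product, independently, wait for its next sale an exponential time of rate $w(x_i)$. The order of the sales has the law of our market. Since $w$ is increasing, improving the reviews of one product makes its sales occur earlier and leaves the other sale times unchanged. Among the first $T$ sales, its count weakly rises and every other count weakly falls. So the left side of \eqref{thesis} is non-decreasing in $q_1$. By symmetry it vanishes at $q_1=q_2$.

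(2) Let $\Lambda:=\{\bot,2,\dots,m,\top\}$. Given a map $\alpha:\{2,\dots,m\}\to\Lambda$, label a product according to its first $m$ reviews. The label is $\top$ if they contain at least two successes, $\alpha(l)$ if the only success is in place $l\ge2$, and $\bot$ otherwise. At quality $1/2$ the label has law
\[
\pi_\alpha=\pi_*+2^{-m}\sum_{l=2}^m\delta_{\alpha(l)},
\]
where $\pi_*$ does not depend on $\alpha$.

These points form the principal lattice of order $m-1$ in a simplex spanning the hyperplane of signed measures on $\Lambda$ of total mass one. A polynomial of degree at most $m-1$ on the hyperplane is determined by its values on this lattice. By polarization, there are constants $c_\alpha$, depending only on $m$, such that every symmetric $(m-1)$-linear form $\Phi$ on $\mathbb R^\Lambda$ satisfies
\begin{equation}\label{interp}
\Phi(\delta_2,\dots,\delta_m)=\sum_\alpha c_\alpha\Phi(\pi_\alpha,\dots,\pi_\alpha).
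\end{equation}

Fix an integer $M\ge4(m-1)\sum_\alpha|c_\alpha|$. Apply Lemma \ref{oscillate} with $K=m+K_1+K_2$, where $K_1$ and $K_2$ depend only on $m$ and are specified below. Identify the label $j$ with the word $u_j$, and the labels $\bot$ and $\top$ with the entrywise minimum and maximum of all the words in the lemma. Write $\Psi(u;\pi)$ for the mean of $\Psi$ when the rivals' words are i.i.d.\ with law $\pi$.

By \eqref{interp} and the lemma, for some $\alpha$ the sequence $\Psi(u_1^k;\pi_\alpha)$, $0\le k\le M$, has total variation at least $4$. It lies in $[-1,1]$, so its downward steps sum to at least $1$. Hence for some $k$,
\begin{equation}\label{drop}
\Psi(u_1^k;\pi_\alpha)-\Psi(u_1^{k-1};\pi_\alpha)\le-1/M .
\end{equation}

Let $q^+>1/2$, and define the rating as follows. Call a product \emph{special} if its first review is the only success among its first $m$, and its next $K_1$ reviews are all successes. A product that is not special follows the word of its label. A special product follows $u_1^k$ if the fraction of successes among its next $K_2$ reviews exceeds $(1/2+q^+)/2$, and follows $u_1^{k-1}$ otherwise. Beyond the length of the words the score is a constant. All the words share their first $K$ entries, so the score depends only on reviews already received. The rating is monotone because every word lies between $\bot$ and $\top$, and $u_1^{k-1}\le u_1^k$.

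Put $\varepsilon:=2^{-m-K_1}$ and $\pi:=\pi_\alpha+\varepsilon(\delta_{u_1^{k-1}}-\delta_\bot)$. Choose $K_1$ so that $4m\varepsilon<1/(2M)$, and put $\eta:=\varepsilon/(4mM)$. Consider the qualities $(q^+,\frac12,\dots,\frac12)$. Choosing $q^+$ close to $1/2$ and then $K_2$ large, we ensure that the law of each rival's word is within $\eta$ of $\pi$ in total variation, and that the law of product $1$'s word is within $\eta$ of $\pi+\varepsilon(\delta_{u_1^k}-\delta_{u_1^{k-1}})$. These choices depend only on $m$.

If all $m$ words were i.i.d.\ with law $\pi$, the expected sign of $\omega_1-\omega_2$ would be zero. So \eqref{drop} gives
\[
\E_q\sgn(\omega_1-\omega_2)\le\varepsilon\Bigl(-\frac1M+4m\varepsilon\Bigr)+2m\eta<0 .
\]
Finally, let each quality independently be $q^+$ with a small probability and $1/2$ otherwise. Given $q_1>q_2$, the quality vector is then $(q^+,\frac12,\dots,\frac12)$ with probability close to one, and \eqref{bayes} is negative.
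\end{proof}

\begin{corollary}
Let $X=\mathbb R$ and $m\ge3$. Let each customer maximize $x_i+\epsilon_i$, where the $\epsilon_i$ are i.i.d.\ with a continuous, strictly increasing distribution function. Market share indicates quality under every monotone rating if and only if the $\epsilon_i$ are Gumbel distributed.
\end{corollary}

\begin{proof}
Gumbel noise gives a Luce rule. Conversely, if the rule is Luce's, translation invariance and monotonicity force $w(x)\propto e^{\beta x}$ with $\beta>0$. Sending scores to $-\infty$ shows that the choice probabilities for pairs and triples are logit as well. Yellott \cite{Yellott} proved that an i.i.d.\ additive model with this property has Gumbel noise.
\end{proof}

\section{Model with Stationary Ratings}
\label{modelplus}

A rating is \emph{stationary} if its noise is an irreducible finite Markov chain that takes one step at each sale of the product, and the score is a function of the chain's current state and of the last $K$ reviews, for some $K$. Missing reviews count as $F$. The market is then a finite Markov chain with one closed class. So the \emph{long-run shares}
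\[
v_i(q):=\lim_{T\to\infty}\omega_i(T)/T
\]
exist and are constant almost surely.

Write $x_{-i}$ for $x$ with its $i$th entry deleted. A choice rule is \emph{balanced} if, for some positive symmetric function $f$ on $X^{m-1}$,
\begin{equation}\label{balanced}
p_i(x)=\frac{f(x_{-i})}{\sum_jf(x_{-j})}.
\end{equation}
Luce rules are balanced, with $f(x_{-i})=\prod_{j\ne i}1/w(x_j)$.

It will help to enlarge the set of scores. A \emph{mode} is a finite Markov chain with a strictly positive transition matrix and a score attached to each state. A product in this mode displays that score, and steps the chain at each sale. A score is a mode with one state. Let $P(y)$ be the vector of long-run shares when the products are in the modes $y=(y_1,\dots,y_m)$. Then $P$ is positive, anonymous, and extends $p$.

A product that uses several modes steps all their chains at every sale. Lemma \ref{fluid} then holds for schedules of modes, with $P$ in place of $p$. In its proof, the ergodic theorem for finite chains replaces the law of large numbers.

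A \emph{mixture} is a finitely supported distribution on modes. We extend $P$ to mixtures by taking the long-run shares of the market that uses $P$ as its choice rule, and in which product $i$ redraws its mode from $\mu_i$ after each of its sales. This market has one closed class, so $P(\mu_1,\dots,\mu_m)$ is a continuous rational function of the weights. We use three facts.

\begin{itemize}
\item[(M1)] \emph{Mixtures are limits of modes.} Let $\mu^\delta$ be the mode that follows a member of the support of $\mu$, and redraws it from $\mu$ with probability $\delta$ at each sale. Redraws in the market are separated by geometric times of mean $1/\delta$. As $\delta\to0$, the shares between redraws tend to $P(y)$, where $y$ lists the current modes, and the next redraw falls on product $i$ with probability tending to $P_i(y)$. Hence $P(\mu_1^\delta,\dots,\mu_m^\delta)\to P(\mu_1,\dots,\mu_m)$. Identities for $P$ thus pass from modes to mixtures, and strict inequalities pass back.

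\item[(M2)] \emph{If only product $j$ uses a mixture, $P/P_j$ is affine in that mixture.} Indeed, $P/P_j$ lists the mean sales from one sale of $j$ to the next.

\item[(M3)] Let $J$ be a set of products whose mode in $y$ is $o$, and let $y^j$ be $y$ with its $j$th entry changed to $c$. \emph{If the products in $J$ use $(1-\varepsilon)o+\varepsilon c$ instead of $o$, the shares are proportional to}
\[
P(y)+\varepsilon\sum_{j\in J}\frac{P_j(y)}{P_j(y^j)}\,P(y^j)+O(\varepsilon^2).
\]
Indeed, a round in state $y$ leads to $y^j$ with probability $\varepsilon P_j(y)$, and the market stays there for $1/P_j(y^j)+O(\varepsilon)$ rounds on average. The remaining states have stationary probability $O(\varepsilon^2)$.
\end{itemize}

Relative to a \emph{baseline} mode $o$, define
\begin{equation}\label{ws}
w(a):=\frac{P_1}{P_m}(a,o,\dots,o),\qquad
s(a,b):=\frac1{w(a)}\,\frac{P_1}{P_m}(a,b,o,\dots,o).
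\end{equation}
Thus $w(a)$ is the speed of a product in mode $a$ relative to the baseline, and $s(a,b)$ is the factor by which a rival in mode $b$ changes it. Note that $s(a,o)=s(o,a)=1$.

\section{Theorem with Long-Run Shares}
\label{long}

We first show that a lack of balance, wherever it occurs, can be made visible in the interaction of two products against a common baseline.

\begin{lemma}\label{asym}
If $p$ is not balanced, there are modes $o,a,b$ with $s(a,b)\ne s(b,a)$.
\end{lemma}

\begin{proof}
Suppose that $s$ is symmetric for every baseline. Call a context of $m-2$ modes \emph{transitive} if in it the odds $R(a,b):=P_1/P_2$ satisfy $R(a,b)R(b,d)R(d,a)=1$ for all modes $a,b,d$.

We prove by induction on $k$ that every context $(y_1,\dots,y_k,o,\dots,o)$ is transitive. For $k=0$ we have $R(a,b)=w(a)/w(b)$. Assume the claim for some $k<m-2$, and fix $y_1,\dots,y_k$ and $o$. Let $V(a,b,c)$ be the shares of three products in modes $a,b,c$ when the other $m-3$ are in modes $y_1,\dots,y_k,o,\dots,o$. By the hypothesis and anonymity, there is a positive symmetric function $f$ of two modes with
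\[
V(a,b,o)\propto\bigl(f(b,o),\,f(a,o),\,f(a,b)\bigr).
\]
Fix $a,b,c$ and write $V(a,b,c)=\bigl(t_1f(b,c),\,t_2f(a,c),\,t_3f(a,b)\bigr)$.

By (M1), the context stays transitive when its last $m-2-k$ entries are replaced by $(1-\varepsilon)o+\varepsilon c$. By (M3), the derivative of $\log R(x,x')$ at $\varepsilon=0$ is
\[
(m-2-k)\bigl(h(x,x')-h(x',x)\bigr),\qquad
h(x,x'):=\frac{(V_1/V_3)(x,x',c)}{(V_1/V_3)(x,x',o)} .
\]
These derivatives sum to zero around the triangle $a,b,o$. With $g(x):=f(x,c)/f(x,o)$ we have
\[
h(a,b)=g(b)\frac{t_1}{t_3},\quad h(b,a)=g(a)\frac{t_2}{t_3},\quad h(x,o)=g(o),\quad h(o,x)=g(x).
\]
Therefore $g(b)(t_1-t_3)=g(a)(t_2-t_3)$. So $t_1-t_3$ and $t_2-t_3$ are both positive, both negative, or both zero. The roles of $a,b,c$ can be permuted, so we may take $t_3$ to be the median of the three. It follows that $t_1=t_2=t_3$. Hence $V_1/V_2=f(b,c)/f(a,c)$, which completes the induction.

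In particular all contexts of scores are transitive. We now construct the function $f$ of \eqref{balanced}. Fix a score $o$, and let the \emph{level} of a tuple be its number of entries other than $o$. Put $f(o,\dots,o)=1$. Suppose that $f$ is defined, and \eqref{balanced} holds, at all levels below $k$. If $x=(a,b,c)$ has level $k$, where $c$ is a context and $a,b\ne o$, then
\[
\frac{p_1(x)}{p_2(x)}=\frac{R(a,o)}{R(b,o)}=\frac{f(b,c)}{f(a,c)} .
\]
So for any $x$ of level $k$, the ratio $p_i(x)/f(x_{-i})$ is the same for all $i$ with $x_i\ne o$. If some $x_j=o$, then $x_{-j}$ has level $k$ and determines $x$ up to order, and we define $f(x_{-j})$ to give the same ratio. Thus $p$ is balanced.
\end{proof}

\begin{lemma}\label{both}
If $p$ is not balanced, there are modes $o,a,b$ such that $o$ displays at least two scores, and
\begin{equation}\label{generic}
s(a,b)\ne s(b,a),\qquad s(a,a)\ne1 .
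\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $s(a,a)=1$ for all modes $a$ and all baselines. We claim that then
\begin{equation}\label{sumtwo}
s(a,b)+s(b,a)=2\qquad\text{for all }o,a,b.
\end{equation}
Let $\mu:=\frac12a+\frac12b$. By (M2), $1/w(\mu)$ is the mean of $1/w(a)$ and $1/w(b)$. In the market $(\mu,\mu,o,\dots,o)$, give a sale made in mode $x$ the weight $1/w(x)$. The weighted sales of products $1$ and $2$, per sale of product $m$, total $2s(\mu,\mu)=2$. This total is also an average, with positive weights, of $s(x,x')+s(x',x)$ over $x,x'\in\{a,b\}$. The diagonal terms equal $2$, which proves \eqref{sumtwo}.

Write $s(a,b)=1+t$ and $s(b,a)=1-t$. Define $A>0$ and $Y$ by
\[
P(a,b,a,o,\dots,o)\propto\bigl(w(a)A,\ w(b),\ w(a)A,\ Y,\dots,Y\bigr),
\]
with $Y:=0$ if $m=3$. Replace the baseline by $(1-\varepsilon w(a))o+\varepsilon w(a)a$. By (M3), to first order in $\varepsilon$, the numbers $w(a)$ and $w(b)$ are multiplied by
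\[
1+\varepsilon\bigl(1-w(a)\bigr)\qquad\text{and}\qquad1+\varepsilon\Bigl(1-w(a)-\frac{mt}{1+t}\Bigr).
\]
When products $1$ and $2$ are in modes $a$ and $b$ and the others are at the new baseline, the shares of products $1$, $2$ and $m$ are, to first order, proportional to
\[
w(a)\bigl[1+t+\varepsilon(m-2)\bigr],\quad
w(b)\Bigl[1-t+\varepsilon\frac{m-2}A\Bigr],\quad
1+\varepsilon\Bigl[w(a)+(m-3)\frac YA\Bigr].
\]
By (M1), \eqref{sumtwo} holds for the new baseline. With $\tau:=(1+t)/(1-t)$, its term of order $\varepsilon$ gives
\begin{equation}\label{poles}
(m-4)A+(m-2)-2(m-3)Y=-mA\,\frac{\tau-1}{\tau(\tau+1)} .
\end{equation}

Take $o,a,b$ from Lemma \ref{asym}, so that $\tau\ne1$, and replace $b$ by $b_\lambda:=(1-\lambda)o+\lambda b$. By (M1), \eqref{poles} still holds. By (M2), each of $\tau,A,Y$ is an affine function of $\lambda$ divided by the same affine function $1/w(b_\lambda)$. So the point $(\tau,A,Y)$ moves along a line. As $\tau=1$ at $\lambda=0$, $\tau$ is not constant, and $A$ and $Y$ are affine functions of $\tau$. Now \eqref{poles} is an identity of rational functions of $\tau$ whose left side has no poles. Hence $A$ vanishes at $\tau=0$ and at $\tau=-1$, so it vanishes identically. This is a contradiction.

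Thus $s(a',a')\ne1$ for some mode $a'$ and baseline $o'$. Keep $o,a,b$ from Lemma \ref{asym}, and consider the baseline $(1-\lambda)o+\lambda o'$ with the pair $(1-\lambda)a+\lambda a'$ and $b$. Each inequality in \eqref{generic} compares rational functions of $\lambda$ and holds at one endpoint. So both hold for some $\lambda$. Mix small amounts of two distinct scores into the baseline, and return to modes by (M1).
\end{proof}

The two inequalities in \eqref{generic} play different parts. The first makes two products with periodic scores drift into particular relative phases. The second makes their sales depend on the relative phase. A small push that knocks a product into an unfavorable phase can then cost it far more than the push is worth.

Fix $o,a,b$ as in Lemma \ref{both}, and let $\bar x$ be the highest score that they display. As $o$ is sometimes below $\bar x$, we have $w(\bar x)>1$. In a fluid market with at most two products outside mode $o$, measure time by the sales of a product in mode $o$. Measure a product's progress by its \emph{position}, which advances by $1$ for every $w(x)$ units sold in mode $x$. Two products in modes $x$ and $x'$ then advance at speeds $s(x,x')$ and $s(x',x)$.

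A \emph{plain campaign} is a schedule of $2N$ periods, each of length $L$ in position. In each period the mode is $a$ on $[0,2)$, $b$ on $[5,6)$, and $o$ elsewhere. We call the stretches in modes $a$ and $b$ \emph{pulses}. A \emph{boosted campaign} is the same function of sales, except that from the middle of period $N+1$, a stretch of $\theta/(1-1/w(\bar x))$ units is sold at score $\bar x$ instead of in mode $o$. Outside a campaign a product is in mode $o$.

Run alone, a plain campaign lasts for time $2NL$ and gains some amount $G=O(N)$ of sales over a baseline product. A boost brings the rest of the campaign forward by time $\theta$, and the gain is $G+\theta$.

Now let products $1$ and $2$ run plain campaigns starting at times $0$ and $u\in\mathbb R$. Product $i$ gains what it would gain alone plus an amount $d_i(u)$, the time integral of its speed minus one. Define $d_i^+(u)$ likewise when the campaign of product $1$ is boosted. All these amounts are $O(N)$, and they vanish if the campaigns do not overlap. Implied constants may depend on $\theta$ and $L$.

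\begin{lemma}\label{boost}
There are $\theta,L,\gamma>0$ such that $d_1-d_2$ and $d_1^+-d_2^+$ are bounded uniformly in $u$ and $N$, and
\[
\int_{\mathbb R}\bigl(d_1^+(u)-d_1(u)\bigr)\,du=-\gamma N^2+o(N^2)\qquad(N\to\infty).
\]
\end{lemma}

\begin{proof}
While both campaigns run, let the \emph{phase} $\varphi$ be the position of product $1$ minus that of product $2$, modulo $L$. Here positions are read off the plain campaign. Apart from the boost, a speed differs from $1$ only when two pulses meet. There are three cases.
\begin{itemize}
\item If $|\varphi|<2$, only equal pulses meet. The phase stays constant, and in each period both $d_i$ increase by
\[
\Gamma(\varphi):=\Bigl(1-\frac1{s(a,a)}\Bigr)(2-|\varphi|)_++\Bigl(1-\frac1{s(b,b)}\Bigr)(1-|\varphi|)_+ .
\]
\item If $\varphi\in(3,6)$ or $\varphi\in(-6,-3)$, an $a$-pulse meets a $b$-pulse once in each period. During these meetings $\varphi$ moves in a fixed direction at speed $|s(a,b)-s(b,a)|$. They occur only while $\varphi$ is in the interval, so their total duration is bounded. A meeting has duration bounded below when $\varphi$ is away from the endpoints, so over many periods $\varphi$ converges to an endpoint.
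\item Otherwise pulses do not meet.
\end{itemize}
The boost has bounded duration, so the first assertion follows. Moreover, in all three cases, $k$ periods that start from phase $\varphi$ and contain no boost add $k\Gamma(\varphi)+O(1)$ to $d_1$. We regard $\Gamma$ as $L$-periodic.

Let $\varphi_\infty$ be the limiting phase reached from $\varphi$, and let $e\in\{-6,-3\}$ be its value on $(-6,-3)$. For $0\le\theta\le9$ and $L>40$ put
\[
H(\theta):=\int_{-L/2}^{L/2}\bigl[\Gamma(\varphi_\infty+\theta)-\Gamma(\varphi_\infty)\bigr]d\varphi
=3\,\Gamma(e+\theta)-\int_{-6}^{-3}\Gamma(\varphi+\theta)\,d\varphi .
\]
The second form follows by subtracting $\int[\Gamma(\varphi+\theta)-\Gamma(\varphi)]\,d\varphi=0$, since the interval $(3,6)$ contributes nothing. It shows that $H$ does not depend on $L$, and that $\int_0^9H=0$. Also $H(\theta)=-\frac12(1-1/s(a,a))\ne0$ at $\theta=2$ if $e=-6$, and at $\theta=7$ if $e=-3$. As $H$ is continuous, we can fix $\theta\in(0,9)$ with $H(\theta)<0$.

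If the boost meets no pulse of product $2$, it adds $\theta$ to the phase. If it meets one, the phase before and after it differs from $L/2$ by an amount bounded independently of $L$. Fix $L$ so large that the boost ends within its period, and that such phases are at distance more than $20$ from $0$.

Write $u=jL+\varphi$ with $j$ an integer and $|\varphi|\le L/2$, and suppose that $|j|\le N-2$. The initial phase is $\varphi$. Up to $O(1)$, the campaigns share $N-\max(j,0)$ periods before the boost and $N+\min(j,0)$ periods after it. If $\varphi'$ is the phase when the boost begins, then
\[
d_1^+(u)-d_1(u)=\bigl(N+\min(j,0)\bigr)\bigl[\Gamma(\varphi'+\theta)-\Gamma(\varphi')\bigr]+O(1).
\]
This includes the case in which the boost meets a pulse, as the bracket then vanishes. For each $\varphi$ we have $\varphi'\to\varphi_\infty$ as $N\to\infty$, uniformly in $j\le N-\sqrt N$. Summing over $j$ and using dominated convergence in $\varphi$, these values of $u$ contribute $\frac32H(\theta)N^2+o(N^2)$ to the integral.

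For $u\le-(N+1)L$, product $2$ finishes before the boost, and $d_1^+=d_1$. For $u\ge(N+1)L$, it starts after the boost, and $d_1^+(u)=d_1(u+\theta)$, so this range contributes $O(N)$. The remaining values of $u$ form a set of bounded length and also contribute $O(N)$. Take $\gamma:=-\frac32H(\theta)$.
\end{proof}

A boost therefore has a bounded direct benefit, and an average cost of order $N$ when one rival's campaign overlaps. It remains to award boosts for good reviews.

\begin{theorem}\label{longrun}
Let $m\ge3$ and let $p$ be a positive, anonymous, monotone choice rule.
\begin{enumerate}
\item Suppose that $p$ is balanced, and take any monotone stationary rating. Let $X_1,\dots,X_m$ be independent, where $X_j$ has the stationary law of the score, along its own sales, of a product of quality $q_j$. Then
\[
v_i(q)=\frac{\E f(X_{-i})}{\sum_j\E f(X_{-j})},
\]
and $q_i\ge q_j$ implies $v_i(q)\ge v_j(q)$.
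\item If $p$ is not balanced, there is a monotone stationary rating such that, for every $q\in[0,1]^m$ and all $i,j$,
\[
q_i>q_j\quad\Longrightarrow\quad v_i(q)<v_j(q).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Run the market in continuous time, with product $i$ selling at rate $f(x_{-i})$. The state of a product consists of its noise state and its last $K$ reviews. Let $\nu_i$ be the law of this state that is invariant under a sale. The rate of product $i$ does not depend on its own state, so its part of the generator preserves $\nu_1\otimes\dots\otimes\nu_m$. This product measure is therefore the stationary law, and the formula follows.

Since $f(x_{-1})/f(x_{-2})=p_1/p_2>1$ when $x_1>x_2$, the function $f$ is decreasing. If $q_1\ge q_2$, then $X_1$ stochastically dominates $X_2$, and so $\E f(X_{-1})\ge\E f(X_{-2})$.

(2) We use parameters $\rho,N,n,\eta$, to be chosen in this order, and put $\lambda:=\rho/N$. A product that is not in a campaign is in mode $o$, and after each sale it starts a campaign at scale $n$ with probability $\lambda/n$. The campaign is \emph{eligible} with probability $\eta$. It is boosted if it is eligible and the sale that started it was reviewed $S$. Otherwise it is plain.

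The noise consists of the chains of $o,a,b$ and the age and eligibility of the current campaign. So this rating is stationary. It is monotone because $\bar x$ is the highest score in use. The reviews have no effect other than to boost the campaigns of product $i$ independently with probability $\beta_i:=\eta q_i$.

\emph{Reduction to one derivative.} Say that the market is \emph{at rest} when no campaign is running and all mode chains are in fixed reference states. A \emph{cycle} starts at rest, and ends at the first moment of rest after a campaign has started. Cycles are i.i.d. Let $\Delta$ be the increase of $(\omega_1-\omega_2)/n$ in a cycle. By the renewal-reward theorem, $v_1-v_2$ has the sign of $g_n(\beta):=\E\Delta$. By symmetry, $g_n(\beta)=0$ when $\beta_1=\beta_2$.

Fix $\rho$ and $N$. From any state, and whichever campaigns are boosted, the market reaches rest within $O(n)$ rounds without a new campaign with probability bounded below. Hence the number of campaigns in a cycle, and the length of a cycle divided by $n$, have exponential tails, uniformly in $n$ and in the boosts. The effect on $\E\Delta$ of boosting the $k$th campaign of a product is therefore exponentially small in $k$. So $g_n$ is continuously differentiable, and differentiating one campaign at a time gives
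\begin{equation}\label{russo}
\frac{\partial g_n}{\partial\beta_1}(0)=\sum_{k\ge1}\Bigl(\E_k[\Delta\mathbf 1_{A_k}]-\E_0[\Delta\mathbf 1_{A_k}]\Bigr),
\end{equation}
with convergence uniform in $n$. Here $A_k$ is the event that the cycle contains a $k$th campaign of product $1$. Under $\E_k$ only that campaign is boosted, and under $\E_0$ none is.

It suffices to make \eqref{russo} negative. Then for small $\eta$ we have $\partial g_n/\partial\beta_1<0$ on $[0,\eta]^m$, so $q_1>q_2$ implies $v_1<v_2$. The other pairs follow by anonymity.

\emph{The fluid limit.} As $n\to\infty$, the rescaled sales between successive campaigns of a product become independent exponentials of rate $\lambda$. The wait for the reference states becomes negligible. By Lemma \ref{fluid} and the tail bounds, \eqref{russo} converges to the corresponding sum $D$ for the fluid market, in which a cycle ends as soon as the last running campaign ends.

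We estimate $D$ for small $\rho$ by the number of campaigns in the cycle. Implied constants now depend on neither $\rho$ nor $N$.
\begin{itemize}
\item Total sales during a campaign are $O(N)$. So a cycle contains $y$ campaigns with probability at most $(C\rho)^{y-1}$, for a constant $C$, and in that case $|\Delta|=O(yN)$. Such cycles enter only the terms with $k\le y$. Cycles with three or more campaigns thus contribute $O(\rho^2N)$.

\item Cycles with one campaign contribute
\[
\frac1m\Bigl[(G+\theta)e^{-\lambda(m-1)(2NL-\theta)}-Ge^{-\lambda(m-1)2NL}\Bigr]=O(1).
\]

\item In a contributing cycle with two campaigns, they belong to product $1$ and to some product $j\ne1$. For each $j$, the offset $u$ between their starts has density $\frac\lambda m(1+O(\rho))$ on the interval of offsets for which they overlap. This interval is $(-2NL,2NL)$ without the boost and $(-2NL,2NL-\theta)$ with it. If $j=2$, then $\Delta=O(1)$ by Lemma \ref{boost}. If $j\ge3$, product $2$ stays at the baseline, so $\Delta$ equals $G+d_1(u)$ without the boost and $G+\theta+d_1^+(u)$ with it. These cycles contribute
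\[
\frac{(m-2)\lambda}m\int(d_1^+-d_1)\,du+O(1)+O(\rho^2N).
\]
\end{itemize}
By Lemma \ref{boost},
\[
D=-\frac{m-2}m\,\bigl(\gamma+o(1)\bigr)\rho N+O(\rho^2N)+O(1),
\]
where $o(1)$ refers to $N\to\infty$. Choose $\rho$ small and then $N$ large, so that $D<0$. Then \eqref{russo} is negative for large $n$.
\end{proof}

\begin{corollary}
Let $X=\mathbb R$ and $m\ge3$. The reversal in Theorem \ref{longrun}(2) occurs for the probit rule with i.i.d.\ normal errors. It also occurs for $p_i(x)=\E\bigl[e^{Bx_i}/\sum_je^{Bx_j}\bigr]$, whenever $B$ is a non-constant random variable with finitely many values, all positive.
\end{corollary}

\begin{proof}
For a balanced rule all contexts of scores are transitive. Send the context to $-\infty$. For either rule the limiting odds are an increasing function of $x_1-x_2$, and transitivity would make this function exponential. The binary choice probability would then be logistic, with some slope $b>0$. The normal distribution function is not logistic. For the mixture, the first and third derivatives at $0$ would give $\E B=b$ and $\E B^3=b^3$, contrary to Jensen's inequality.
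\end{proof}

\section{Discussion and Conclusion}
\label{conclusion}

With three or more products, the choice rules we consider fall into three classes. Under a Luce rule, market share indicates quality at every time. Under a balanced rule that is not Luce's, it can mislead at a finite time, but not in the long-run shares of a stationary rating. Under any other rule it can mislead permanently. The middle class is not empty.

\begin{example}
Let there be two scores, as when a platform either awards a badge or withholds it. For $1\le k\le m-1$, let $r_k$ be the odds of a product with a badge against one without, when $k$ products have badges. Let $f(k)$ denote the value of $f$ when $k$ rivals have badges. Setting $f(k-1)/f(k)=r_k$ shows that every such rule is balanced. It is a Luce rule exactly when $r_1=\dots=r_{m-1}$. So with $m=3$, $r_1=2$ and $r_2=3$, some monotone rating misleads at a finite time, while every monotone stationary rating orders long-run shares by quality.
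\end{example}

The third product is essential. With two products, \eqref{thesis} holds for every choice rule, by a coupling like that of \cite{BL}. Compare two markets, in the first of which product $1$ has better reviews. Whenever their sales coincide, the first is at least as likely to sell product $1$, so it can be made never to fall behind. Correspondingly, the leading term of $D$ carries the factor $m-2$.

Our negative results concern the worst monotone rating for a given rule. They show that monotonicity cannot by itself justify the inference. They do not show that a familiar rating, such as the average review, misleads, and the differences in share that we construct may be very small. It would be interesting to bound the largest possible reversal in terms of the distance of a rule from balance.

Finally, the noise in Theorem \ref{longrun}(2) cannot be removed from the statement as it stands. If the score is a monotone function of the last $K$ reviews alone, a product of quality $1$ eventually holds the top score for good. We do not know whether every unbalanced rule admits such a noiseless rating that reverses long-run shares for \emph{some} qualities.

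\begin{thebibliography}{99}
\bibitem{AK} K.~B. Athreya and S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. \emph{Ann. Math. Statist.} 39 (1968), 1801--1817.
\bibitem{BL} A. Ban and N. Linial. Market share indicates quality. arXiv:1407.3641, 2014.
\bibitem{BHW} S. Bikhchandani, D. Hirshleifer and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. \emph{J. Political Economy} 100 (1992), 992--1026.
\bibitem{BP} T. Bonald and A. Prouti\`ere. Insensitivity in processor-sharing networks. \emph{Performance Evaluation} 49 (2002), 193--209.
\bibitem{ERH} R. Eichhorn, P. Reimann and P. H\"anggi. Brownian motion exhibiting absolute negative mobility. \emph{Phys. Rev. Lett.} 88 (2002), 190601.
\bibitem{Kelly} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{Luce} R.~D. Luce. \emph{Individual Choice Behavior}. Wiley, 1959.
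\bibitem{Nie} X. Nie, X. Tian, J. Taylor and J. Zou. Why adaptively collected data have negative bias and how to correct for it. \emph{AISTATS}, 2018. arXiv:1708.01977.
\bibitem{Saaty} T.~L. Saaty. A scaling method for priorities in hierarchical structures. \emph{J. Math. Psychology} 15 (1977), 234--281.
\bibitem{Shin} J. Shin, A. Ramdas and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? \emph{NeurIPS}, 2019. arXiv:1905.11397.
\bibitem{SC} D.~E. Smallwood and J. Conlisk. Product quality in markets where consumers are imperfectly informed. \emph{Quarterly J. Economics} 93 (1979), 1--23.
\bibitem{VH} P. Van Hentenryck, A. Abeliuk, F. Berbeglia, F. Maldonado and G. Berbeglia. Aligning popularity and quality in online cultural markets. \emph{ICWSM}, 2016.
\bibitem{Yellott} J.~I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{J. Math. Psychology} 15 (1977), 109--144.
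\end{thebibliography}

\end{document}
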